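# Sharp bounds on the efficiency loss of logistic regression adjustment in randomized experiments with non-compliance and a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression is a natural way to adjust for covariates in a completely randomized experiment with a binary outcome, but under misspecification it can be less precise than no adjustment. We study when this loss occurs and how large it can be, for arbitrary covariates such that the population logistic fits exist. If the complier average treatment effect $\tau$ is zero, or compliance is perfect, adjustment never lengthens the Neyman-type confidence interval asymptotically when both event rates lie in $[\pi_*,1-\pi_*]$, where $\pi_*\approx0.164$. This range is the largest possible. With non-compliance and $|\tau|=t<1$, the supremum of the limiting squared length, relative to that of the Wald interval, is exactly
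$$K(t)=2\max\Big\{\frac1{(1-t)^2},\ \frac{1+t+t^2}{(1-t)^2+t^2}\Big\}.$$
The same function gives the exact worst case for intervals for the multiplicative complier effect, and for the asymptotic variance under perfect compliance. The former is infinite when there is no effect, and the latter when the arms have equal size. Our analysis is randomization-based.

## 1 Introduction

Participants in randomized experiments often take a treatment other than the one assigned to them. The usual target is then the complier average treatment effect (CATE), which is a ratio of two intention-to-treat effects under monotonicity and an exclusion restriction (Angrist et al., 1996). The Wald estimator replaces each of these effects by a difference in means and makes no use of baseline covariates.

Under perfect compliance, linear adjustment within each arm cannot increase the asymptotic variance (Lin, 2013). Guo and Basse (2023) developed randomization-based inference for nonlinear imputation, or Oaxaca–Blinder, estimators, but obtained no such guarantee. Negi and Wooldridge (2021) pointed to the lack of theory on when nonlinear adjustment helps under misspecification. Cohen and Fogarty (2024) exhibited losses in simulations and removed them by a linear calibration step. Bannick et al. (2023) gave sufficient conditions for a gain, which concern covariances between fitted values and residuals and need not hold for a logistic fit.

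Ren (2021) brought these methods to experiments with non-compliance and a binary outcome. That paper proves that its linear and calibrated estimators are at least as efficient as the Wald estimator, in both asymptotic variance and interval length. For the logistic Oaxaca–Blinder estimator, it notes only that efficiency may be lost in extreme cases. Kakehi (2026) stressed that good separate predictions of the outcome and the treatment received need not predict the combination that matters for a ratio, and proposed predicting that combination directly. To our knowledge, this literature contains neither a bound on the loss relative to the Wald estimator nor a condition on event rates alone that excludes it.

We first give such a condition. Suppose that the CATE is zero or compliance is perfect. If the event rates in both arms lie between about $16.4\%$ and $83.6\%$, logistic adjustment cannot lengthen the confidence interval asymptotically, whatever the covariates. Under Fisher's sharp null it cannot increase the asymptotic variance either. At every event rate outside this range, a single covariate can cause a loss.

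Second, we find the exact worst-case interval length for each value of the CATE in $(-1,1)$. The squared length can at most double at zero effect, and the worst case diverges as the effect approaches $\pm1$. We also determine its order when the proportion of compliers is fixed and at most one half.

Third, we find the exact worst-case asymptotic variance under perfect compliance, and bound it from both sides under non-compliance. We then treat the multiplicative complier average treatment effect (MCATE), for which the loss is unbounded under the sharp null.

Section 2 sets out the framework. Section 3 gives the range of safe event rates, Section 4 the worst cases for the CATE, and Section 5 those for the MCATE. Section 6 illustrates the bounds, and Section 7 discusses them. All proofs are in the Supplementary Material.

## 2 Framework, notation, and assumptions

Of $n$ units, $n_1$ are assigned to treatment completely at random and $n_0$ to control, with $n_z/n\to p_z\in(0,1)$. Write $p_{\min}$ and $p_{\max}$ for the smaller and larger of $p_0,p_1$. Under assignment $z$, a unit with covariate vector $\mathbf X$ receives the binary treatment $D(z)$ and has the binary outcome $Y(z)$.

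A *population* is a finitely supported distribution of $(\mathbf X,Y(1),Y(0),D(1),D(0))$, and $E$, $\operatorname{var}$ and $\operatorname{pr}$ refer to it. The uniform distribution on the $n$ units is an example. The dimension of $\mathbf X$ is arbitrary but does not grow with $n$. Let $\tau_R=E\{R(1)-R(0)\}$ for $R=Y,D$, and let $\pi_z=EY(z)$ be the event rates.

**Condition 1.** (i) $Y(1)=Y(0)$ whenever $D(1)=D(0)$; (ii) $D(1)\ge D(0)$; (iii) $\tau_D>0$.

The CATE is then $\tau=\tau_Y/\tau_D$. Condition 1 allows eight *types* of unit: never takers and always takers with outcome 0 or 1, and four types of complier. A complier is *helped* if $Y(1)>Y(0)$ and *harmed* if $Y(1)<Y(0)$. The *sharp null* states that $Y(1)=Y(0)$ for every unit.

Let $\ell(u)=\log\{u/(1-u)\}$ and $\tilde{\mathbf X}=(1,\mathbf X^{\rm T})^{\rm T}$. The *logistic fit* of a binary response $R$ is $\mu=\ell^{-1}(\tilde{\mathbf X}^{\rm T}\theta)$, where $\theta$ minimizes $E\{\log(1+e^{\tilde{\mathbf X}^{\rm T}\theta})-R\tilde{\mathbf X}^{\rm T}\theta\}$. Its residual is $\eta=R-\mu$.

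**Condition 2.** For each non-constant response being modelled, the minimizer exists and is unique. A constant response is fitted by itself.

The convention for constant responses covers one-sided non-compliance and perfect compliance. For a non-constant response, the score equations imply
$$E\eta=0,\qquad E\{\eta\,\ell(\mu)\}=0.\tag{1}$$
Our upper bounds use no other property of the fit.

The logistic Oaxaca–Blinder estimator $\hat\tau_{\rm OB}$ fits logistic regressions of $Y$ and $D$ in each arm, imputes the missing potential values, and takes the ratio of the two imputed average effects. Define
$$A(z)=Y(z)-\tau D(z),\qquad A_{\rm OB}(z)=\eta_Y(z)-\tau\eta_D(z).$$
By Theorem 1 of Ren (2021), under its regularity conditions, the asymptotic variance of $n^{1/2}\hat\tau_{\rm wald}$ is the limit of $(p_0p_1\tau_D^2)^{-1}$ times
$$\operatorname{var}\{p_0A(1)+p_1A(0)\}=p_0\operatorname{var}A(1)+p_1\operatorname{var}A(0)-p_0p_1\operatorname{var}\{A(1)-A(0)\}.\tag{2}$$
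The Neyman-type variance estimator converges to the same limit with the last term omitted. Theorem 4 of that paper gives the same statements for $\hat\tau_{\rm OB}$, with $A_{\rm OB}$ in place of $A$. We therefore study
$$\rho_{\rm var}=\frac{\operatorname{var}\{p_0A_{\rm OB}(1)+p_1A_{\rm OB}(0)\}}{\operatorname{var}\{p_0A(1)+p_1A(0)\}},\qquad
\rho_{\rm CI}=\frac{p_0\operatorname{var}A_{\rm OB}(1)+p_1\operatorname{var}A_{\rm OB}(0)}{p_0\operatorname{var}A(1)+p_1\operatorname{var}A(0)}.$$
The first compares asymptotic variances, and the second compares limiting squared interval lengths. Throughout, populations satisfy Conditions 1 and 2, and a ratio is considered only when its denominator is positive.

**Remark 1.** Our upper bounds hold for every finite population, and so pass to limits. Conversely, rounding the probabilities of any of our examples to multiples of $1/n$ gives finite populations with bounded covariates whose moments and logistic fits converge. The proportion of compliers stays bounded away from zero along each such sequence.

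## 3 Event rates that guarantee no efficiency loss

For $c,u\in(0,1)$, let
$$\phi_c(u)=2c(1-c)\{\ell(u)-\ell(c)\}-u+c^2/u.$$
For $c\le3-2\sqrt2$, let $u_c=\{1-c+(1-6c+c^2)^{1/2}\}/2$. Lemma 1 in the Supplementary Material shows that $\phi_c(u_c)=0$ has a unique root $c=\pi_*$, and that $0.163<\pi_*<0.164$. Put $I=[\pi_*,1-\pi_*]$ and
$$\Lambda(\pi)=\min\Big\{2,\ 1+\frac{\operatorname{dist}(\pi,I)^2}{\pi(1-\pi)}\Big\},\qquad\Lambda(0)=\Lambda(1)=2.$$

**Theorem 1.** *(i) If $\tau=0$ or compliance is perfect, then $\rho_{\rm CI}\le\max\{\Lambda(\pi_0),\Lambda(\pi_1)\}$. In particular, $\rho_{\rm CI}\le1$ if $\pi_0,\pi_1\in I$.*

*(ii) If $Y(1)$ and $Y(0)$ have the same logistic fit, as they do under the sharp null, and their common event rate lies in $I$, then $\rho_{\rm var}\le1$.*

*(iii) For every $\pi\in(0,1)\setminus I$, there is a population satisfying the sharp null, with event rate $\pi$ and one covariate, for which $\rho_{\rm var}=\rho_{\rm CI}>1$.*

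Thus, under the sharp null and for an outcome that is neither rare nor nearly universal, logistic adjustment needs no calibration to avoid a loss. The condition can be checked from the two observed event rates. Outside $I$, the possible loss grows at most quadratically at first, and the ratio never exceeds 2.

**Remark 2.** The proof applies equally to the observed data in one arm. Hence the coefficient of determination of Efron (1978), computed from a logistic maximum likelihood fit with an intercept, is nonnegative whenever the observed event rate lies in $I$. It is never below $-1$.

The restrictions on the treatment effect in Theorem 1 cannot be dropped.

**Theorem 2.** *Fix any distribution of $(Y(1),Y(0),D(1),D(0))$ that gives positive probability to all eight types. There is a population with this distribution and four covariates for which $\rho_{\rm var}>1$. If $\tau\ne0$, it can be chosen so that also $\rho_{\rm CI}>1$.*

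Once all types are present and the effect is nonzero, no condition on the potential outcomes alone can exclude a loss. We next ask how large the loss can be.

## 4 Worst-case efficiency loss for the CATE

For $0\le t<1$, define
$$K(t)=2\max\Big\{\frac1{(1-t)^2},\ \frac{1+t+t^2}{(1-t)^2+t^2}\Big\},$$
and set $K(1)=\infty$. The second expression is the larger for $0<t<t_0$, where $t_0\approx0.445$ solves $t^3-t^2-2t+1=0$.

### 4.1 Length of the confidence interval

**Theorem 3.** *Fix $p_1\in(0,1)$ and $\tau\in(-1,1)$. Over all populations with CATE $\tau$,*
$$\sup\rho_{\rm CI}=K(|\tau|).$$
*Four covariates suffice to approach the supremum.*

The worst case does not depend on the allocation, and does not grow with the number of covariates beyond four. The two branches of $K$ come from different populations. In the first, the outcome nearly equals the treatment received, and only the latter is predicted well. This destroys a cancellation from which the Wald estimator benefits. In the second, both fits err on the same units, in directions that reinforce each other.

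Both constructions have few compliers. The next result shows how much protection a stronger instrument gives.

**Theorem 4.** *Fix $p_1\in(0,1)$, $\tau\in(-1,1)$ and $\tau_D\in(0,1/2]$, and let $t=|\tau|$. Over all populations with these values of $\tau$ and $\tau_D$,*
$$\frac{3/16}{(1-t)(1-t+\tau_D)}\le\sup\rho_{\rm CI}\le\frac{32/p_{\min}}{(1-t)(1-t+\tau_D)}.$$

For a fixed proportion of compliers in this range, the worst case still diverges as $t\to1$, at rate $(1-t)^{-1}$ instead of $(1-t)^{-2}$.

### 4.2 Asymptotic variance

The asymptotic variance depends on the joint distribution of the potential outcomes in the two arms, and here the allocation matters.

**Theorem 5.** *Fix $p_1\in(0,1)$.*

*(i) Over all populations with perfect compliance and any effect size, $\sup\rho_{\rm var}=K(p_{\min}/p_{\max})$.*

*(ii) Over all populations with a given CATE $\tau\in(-1,1)$,*
$$\max\Big\{K(|\tau|),\frac{p_{\max}^2}{(p_1-p_0)^2}\Big\}\le\sup\rho_{\rm var}\le16\max\Big\{\frac1{p_{\min}^2(1-|\tau|)^2},\frac1{(p_1-p_0)^2}\Big\}.$$
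*In particular, this supremum is finite if and only if $p_1\ne1/2$.*

With perfect compliance and two-to-one allocation, the worst ratio is exactly 8. With equal allocation there is no bound, because the Wald variance can be nearly zero when most units are helped or harmed. Equal allocation plays the opposite role for linear adjustment, where it prevents a loss even without interaction terms (Freedman, 2008).

## 5 Extension to the multiplicative effect

The MCATE $\tau_M$ is the ratio of the complier means of $Y(1)$ and $Y(0)$, which we assume are positive. With $G(z)=Y(z)D(z)$ and $H(z)=Y(z)\{1-D(z)\}$, it equals $-\tau_G/\tau_H$. Ren (2021) estimates it by applying the same methods to $G$ and $H$. Because
$$-\hat\tau_G/\hat\tau_H-\tau_M=-(\hat\tau_G+\tau_M\hat\tau_H)/\hat\tau_H,$$
the transformed outcomes are $B(z)=G(z)+\tau_MH(z)$ and $B_{\rm OB}(z)=\eta_G(z)+\tau_M\eta_H(z)$. (The supplement of that paper prints a minus sign here; the identity above requires a plus.) Define $\rho^M_{\rm var}$ and $\rho^M_{\rm CI}$ as in Section 2, with $B$ in place of $A$. Condition 2 now refers to $G(z)$ and $H(z)$.

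**Theorem 6.** *Fix $p_1\in(0,1)$ and $\tau_M>0$. Over all populations with MCATE $\tau_M$,*
$$\sup\rho^M_{\rm CI}=K\{\min(\tau_M,1/\tau_M)\}.$$
*Both $\rho^M_{\rm CI}$ and $\rho^M_{\rm var}$ are unbounded over populations satisfying the sharp null.*

Under the sharp null, logistic adjustment at most doubles the variance of the CATE estimator, yet it can multiply that of the MCATE estimator by any factor. The difference arises because the MCATE estimator splits $Y$ into $G+H$ and fits the two parts separately.

## 6 Numerical illustration

A loss can be verified by hand. Take 1516 units satisfying the sharp null: 1476 with $(X,Y)=(-4,0)$, 30 with $(-2,1)$, and 10 with $(2,0)$. The score equations hold at $\mu=3^X/(1+3^X)$. The residual and total sums of squares are 32.62 and 29.41, so $\rho_{\rm var}=\rho_{\rm CI}\approx1.11$.

The event rate in this example is 2%. Table 1 shows that a loss of this size is impossible under the sharp null at an event rate of 10%.

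**Table 1.** Upper bounds from Theorem 1, rounded up.

| Event rate $\pi$ | 0.164 to 0.836 | 0.15 | 0.10 | 0.05 |
|---|---|---|---|---|
| $\Lambda(\pi)$ | 1 | 1.002 | 1.046 | 1.274 |

**Table 2.** The exact worst-case function in Theorems 3, 5(i) and 6.

| $t$ | 0 | 0.05 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $K(t)$ | 2 | 2.33 | 4.2 | 8 | 32 | 200 |

For example, complier event rates of 0.50 and 0.45 give $\tau=0.05$ and $1/\tau_M=0.9$. By Table 2, the worst ratio over populations with this CATE is 2.33, and over populations with this MCATE it is 200.

## 7 Discussion

We have measured how far the efficiency guarantees of Ren (2021) extend to the uncalibrated logistic estimator. Under the sharp null, they hold for all covariates exactly when the event rate lies in $I$. For a nonzero CATE they can fail, but the interval length obeys the sharp bound of Theorem 3.

The populations that approach $K$ have nearly constant responses and a small fraction of units with very large covariates. They show what can be guaranteed without further assumptions, and should not be read as typical. Bounds that take covariate leverage into account would be useful. We have not determined the exact worst case at a given event rate outside $I$, the exact constants in Theorems 4 and 5(ii), or the best bound under one-sided non-compliance.

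---

# Supplementary Material

## A Proof of main results

Replacing a response $R$ by $1-R$ changes the sign of its residual. Recoding $Y$ in this way changes the sign of $\tau$ and preserves $\rho_{\rm var}$ and $\rho_{\rm CI}$. We may therefore assume $\tau\ge0$ in the proofs for the CATE. We write $M=p_0A(1)+p_1A(0)$ and $E(W;F)=E(W1_F)$.

### A.1 Proof of Theorem 1

**Lemma 1.** *The equation $\phi_c(u_c)=0$ has a unique root $\pi_*$ in $(0,3-2\sqrt2]$, and $0.163<\pi_*<0.164$. If $c\ge\pi_*$, then $\phi_c\ge0$ on $(0,1)$. If $c<\pi_*$, then $\phi_c(u_c)<0$.*

*Proof.* We have $\phi_c(c)=0$ and
$$\phi_c'(u)=\frac{(u-c)\{u^2-(1-c)u+c\}}{u^2(1-u)}.$$
For $c\ge3-2\sqrt2$, the quadratic factor is nonnegative, so $\phi_c(u)>0$ for $u\ne c$. For smaller $c$, it has two roots in $(c,1)$, the larger being $u_c$. Hence $\min_u\phi_c(u)=\min\{0,\phi_c(u_c)\}$.

Let $\psi(c)=\phi_c(u_c)/\{2c(1-c)\}$. Using $\phi_c'(u_c)=0$, we obtain
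$$\psi'(c)=\frac{(u_c-c)\{(1-2c)u_c-c\}}{2u_cc^2(1-c)^2}.$$
This is positive, because $c<0.18$ and $u_c>0.41$. Finally, $\phi_c(u_c)$ equals $-0.0007$ at $c=0.163$ and $0.0003$ at $c=0.164$, to four decimal places. ∎

**Lemma 2.** *Let $\eta$ be the logistic residual of a binary response $R$ with mean $\pi$, and let $x=E|\eta|/2$. Then*
$$x=E(|\eta|;R=1)=E(|\eta|;R=0)\le\min(\pi,1-\pi),$$
$$E\eta^2\le2x(1-2x)\le\min\{2\pi(1-\pi),1/4\}.$$

*Proof.* The case of constant $R$ is trivial. Otherwise, the first line follows from $E\eta=0$ and $|\eta|<1$. Let $q=|\eta|$. For either value of $R$, we have $\eta\,\ell(\mu)=q\log\{(1-q)/q\}$. Define the weighted expectation $\tilde EW=E(qW)/Eq$. By (1), $\tilde E\log(1-q)=\tilde E\log q$. Two applications of Jensen's inequality give
$$\log\tilde E(1-q)\ge\tilde E\log(1-q)=-\tilde E\log(1/q)\ge-\log\tilde E(1/q)=\log Eq.$$
Thus $Eq-Eq^2\ge(Eq)^2$, that is, $E\eta^2\le2x(1-2x)$. This is at most $1/4$, and at most $2x(1-x)\le2\pi(1-\pi)$. ∎

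We now prove the theorem by a pointwise bound, in the manner of classical moment problems (Karlin and Studden, 1966). For $c\in(0,1)$,
$$(R-c)^2-\eta^2-2c(1-c)\eta\{\ell(\mu)-\ell(c)\}=(1-R)\mu\,\phi_c(\mu)+R(1-\mu)\phi_{1-c}(1-\mu),$$
as one checks for $R=0$ and $R=1$. Taking expectations and using (1),
$$E(R-c)^2-E\eta^2=E\{(1-R)\mu\,\phi_c(\mu)+R(1-\mu)\phi_{1-c}(1-\mu)\}.\tag{S.1}$$

(i) By Lemma 1, the right side of (S.1) is nonnegative for $c\in I$. Choosing the point of $I$ nearest to $\pi=ER$ gives $E\eta^2\le\pi(1-\pi)+\operatorname{dist}(\pi,I)^2$. With Lemma 2, this yields $E\eta^2\le\Lambda(\pi)\operatorname{var}R$, which also holds for constant $R$. If $\tau=0$ or compliance is perfect, then $\operatorname{var}A(z)=\operatorname{var}Y(z)$ and $A_{\rm OB}(z)=\eta_Y(z)$. The bound follows.

(ii) Equal fits have equal means, so $\tau=0$ and $A_{\rm OB}(1)-A_{\rm OB}(0)=A(1)-A(0)$. The last term of (2) is then the same for both estimators, and (i) applies to the other terms.

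(iii) By recoding, assume $\pi<\pi_*$. Give $(R,\mu)$ the values $(1,s_1)$, $(0,s_0)$ and $(0,u_\pi)$ with probabilities $\pi$, $1-\pi-\varepsilon$ and $\varepsilon$. Consider the equations
$$E(R-\mu)=0,\qquad E[(R-\mu)\{\ell(\mu)-\ell(\pi)\}]=0.$$
They hold at $\varepsilon=0$ and $s_1=s_0=\pi$. There, the Jacobian in $(s_1,s_0)$ has rows $(-\pi,\pi-1)$ and $(1,-1)$, and determinant 1. By the implicit function theorem, they have a solution $s_1,s_0=\pi+O(\varepsilon)$ for small $\varepsilon>0$.

Take $X=\ell(\mu)$. It is non-constant and the score equations hold, so $\mu$ is the unique logistic fit of $R$. Since $\phi_c(c)=\phi_c'(c)=0$ for every $c$, (S.1) with $c=\pi$ gives
$$\operatorname{var}R-E\eta^2=\varepsilon u_\pi\phi_\pi(u_\pi)+O(\varepsilon^2),$$
which is negative for small $\varepsilon$. Set $Y(1)=Y(0)=R$, and let $(D(1),D(0))$ be independent of $(X,R)$ and satisfy Condition 1. ∎

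### A.2 Proof of Theorem 2

Call a random variable $\mu$, with finitely many values in $(0,1)$, an *admissible prediction* of $R$ if
$$E(R-\mu)=0,\qquad E\{(R-\mu)\ell(\mu)\}>0.$$
For example, if $R$ is non-constant, then
$$\mu=ER+\lambda(R-ER),\qquad0<\lambda<1,\tag{S.2}$$
is admissible, because the second expectation is $(1-\lambda)\operatorname{cov}\{R,\ell(\mu)\}>0$.

The next lemma turns admissible predictions of several responses into logistic fits on common covariates. That a few leverage points can move a logistic fit is known (Croux et al., 2002); we use them to steer several fits at once.

**Lemma 3.** *Let $R=(R_1,\dots,R_k)$ be binary responses with $0<\operatorname{pr}(R_j=R_l)<1$ for all $j\ne l$, and let $\mu_j$ be an admissible prediction of $R_j$. There is a sequence of finitely supported distributions of $(R,\mathbf X)$, with $\mathbf X\in\mathbb R^k$ and the distribution of $R$ unchanged, such that the $k$ logistic fits exist uniquely and their joint distribution with $R$ converges weakly to that of $(\mu_1,\dots,\mu_k)$ with $R$.*

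*Proof.* Adding small independent symmetric two-point noise to each $\mu_j$ preserves admissibility. We may therefore assume that $\mathbf X=(\ell(\mu_1),\dots,\ell(\mu_k))$ is not supported on an affine hyperplane.

Let $\theta_j$ be the coefficient vector whose linear predictor is $X_j$. At $\theta_j$, the score of model $j$ has intercept component zero and slope components $S_{jl}=E\{(R_j-\mu_j)X_l\}$, with $S_{jj}>0$. For large $L$, we cancel each $S_{jl}$ by one new atom $(r,x)$. Here $r$ lies in the support of $R$, and we write $e_i=2r_i-1$.

- For $j\ne l$, choose $r$ with $e_je_lS_{jl}\le0$, which is possible by assumption. Set $x_j=0$, $x_l=e_lL^2$, and $x_i=e_iL$ for the other $i$. Give the atom mass $2|S_{jl}|/L^2$. Its residual in model $j$ is $e_j/2$.
- For $j=l$, choose any $r$. Set $x_j=-e_jL^2$, and $x_i=e_iL$ for $i\ne j$. Give the atom mass $S_{jj}/L^2$. Its residual in model $j$ is $e_j+O(e^{-L})$.

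In both cases the residuals in the other models are $O(e^{-L})$. The atom therefore contributes $-S_{jl}+O(1/L)$ to component $(j,l)$ of the scores, and $O(1/L)$ to every other component. Remove the same mass from the original atoms with $R=r$. This preserves the distribution of $R$ and changes the scores by $O(L^{-2})$.

The loss of model $j$ is convex, and its gradient at $\theta_j$ is now $O(1/L)$. On the unit ball around $\theta_j$, the original atoms bound its Hessian below by a positive definite matrix that does not depend on $L$. Hence the loss has a unique minimizer, at distance $O(1/L)$ from $\theta_j$. The fits converge on the original atoms, and the mass of the new atoms tends to zero. ∎

Responses and fits are bounded, so their second moments converge in Lemma 3. We may thus compute our ratios with admissible predictions in place of logistic fits. The assumption of the lemma holds for $(Y(1),Y(0),D(1),D(0))$ whenever all eight types are present.

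We now prove the theorem. The eight types affinely span $\mathbb R^4$, so the four responses have a nonsingular covariance matrix. A centered linear combination $h$ of them can therefore have any prescribed covariances with $(Y(1),Y(0),D(1),D(0))$. Choose these to be $(1,0,2/\tau,0)$ if $\tau\ne0$, and $(1,-2/p_1,0,0)$ if $\tau=0$. Then $\operatorname{cov}(M,h)<0$ in both cases, and $\operatorname{cov}\{A(1),h\}=-1$ if $\tau\ne0$.

Predict $Y(1)$ by $\mu=\pi_1+\varepsilon h$. This is admissible for small $\varepsilon>0$, since
$$E[\{Y(1)-\mu\}\ell(\mu)]=\frac{\varepsilon}{\pi_1(1-\pi_1)}+O(\varepsilon^2).$$
Predict the other responses by (S.2) with $\lambda=\varepsilon^2$. Up to $O(\varepsilon^2)$, the numerator of $\rho_{\rm var}$ exceeds its denominator by $-2\varepsilon p_0\operatorname{cov}(M,h)$. For $\rho_{\rm CI}$, the excess is $-2\varepsilon p_0\operatorname{cov}\{A(1),h\}$. Take $\varepsilon$ small and apply Lemma 3. ∎

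### A.3 Proof of Theorem 3

**Lemma 4.** *Let $U,V$ be binary responses with logistic residuals $\eta_U,\eta_V$. For $0\le t<1$,*
$$E(\eta_U-t\eta_V)^2\le K(t)\operatorname{var}(U-tV).$$

*Proof.* Let $a,b,c,d$ be the probabilities that $(U,V)$ equals $(1,1),(1,0),(0,1),(0,0)$, respectively. Put
$$\alpha=ad,\qquad\beta=ab+cd,\qquad\gamma=ac+bd,\qquad\omega=bc.$$
Writing a variance as a sum over pairs of cells gives $\operatorname{var}U=\alpha+\gamma+\omega$, $\operatorname{var}V=\alpha+\beta+\omega$, and
$$\operatorname{var}(U-tV)=(1-t)^2\alpha+t^2\beta+\gamma+(1+t)^2\omega.\tag{S.3}$$
Let $x=E|\eta_U|/2$, $y=E|\eta_V|/2$, and
$$v=E(|\eta_U\eta_V|;U=V),\qquad w=E(|\eta_U\eta_V|;U\ne V).$$
The quantities $\alpha,\beta,\gamma,\omega,x,y,v,w$ are unchanged when both responses are complemented. Let $f(x)=x(1-2x)$. Since $E\eta_U\eta_V=v-w$ and $t^2\le t$, Lemma 2 gives
$$\tfrac12E(\eta_U-t\eta_V)^2\le(1-t^2)f(x)+t^2\{f(x)+f(y)-v\}+tw.\tag{S.4}$$
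It also gives $f(x)\le\operatorname{var}U$ and $f(y)\le\operatorname{var}V$.

First, we show that
$$f(x)+f(y)-v\le\alpha+\beta+2\gamma+2\omega.\tag{S.5}$$
With $s=x+y$, we have $f(x)+f(y)\le s(1-s)\le1/4$. There are three cases.

- If no cell has probability above $1/2$, then $\alpha+\beta+\gamma+\omega=(1-a^2-b^2-c^2-d^2)/2\ge1/4$.
- If $b>1/2$ or $c>1/2$, then $\alpha\le\gamma$. Hence $\operatorname{var}U+\operatorname{var}V$ is at most the right side of (S.5).
- Otherwise, by complementing, we may assume $d>1/2$. On the cell $(1,1)$, use $|\eta_U|+|\eta_V|\le1+|\eta_U\eta_V|$ to obtain
$$s=E(|\eta_U|;U=1)+E(|\eta_V|;V=1)\le a+b+c+v=1-d+v.$$
The function $s(1-s)$ increases on $[0,1-d]$ and has slope at most 1. Thus $s(1-s)-v\le d(1-d)\le\alpha+\beta+\gamma$.

Second, we show that
$$w\le\min(\alpha,\beta)+3\gamma+4\omega.\tag{S.6}$$
By complementing, assume $a+b\le1/2$. The cell $(1,0)$ contributes at most $b\le2b(c+d)$ to $w$. The cell $(0,1)$ contributes some $w'\le\min(c,x)\le\min(c,a+b)$, so
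$$w'=w'(a+b)+w'c+w'd\le2c(a+b)+\min(ad,cd)+bd.$$
Adding the two contributions proves (S.6).

Substituting (S.5) and (S.6) into (S.4), with $m=\min(\alpha,\beta)$, gives
$$\begin{aligned}\tfrac12E(\eta_U-t\eta_V)^2\le{}&(1+t+t^2)m+(\alpha-m)+t^2(\beta-m)\\&+(1+3t+t^2)\gamma+(1+4t+t^2)\omega.\end{aligned}$$
Let $k=K(t)/2\ge1$. By the definition of $K$, the first three terms sum to at most $k\{(1-t)^2\alpha+t^2\beta\}$. In view of (S.3), it remains to show $k\ge1+3t+t^2$, which also implies $k(1+t)^2\ge1+4t+t^2$. For $t\le1/2$, this follows from
$$1+t+t^2-(1+3t+t^2)\{(1-t)^2+t^2\}=2t^2(2-2t-t^2)\ge0.$$
For $t\ge1/2$, it follows from $(1-t)^{-2}\ge1+2t+3t^2\ge1+3t+t^2$. ∎

Applying Lemma 4 to $(Y(z),D(z))$ in each arm gives $\rho_{\rm CI}\le K(\tau)$. Sharpness rests on the following construction.

**Lemma 5.** *Let $0\le t<1$. There are binary $U\le V$ and admissible predictions $\mu_U,\mu_V$ for which*
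$$E\{U-\mu_U-t(V-\mu_V)\}^2/\operatorname{var}(U-tV)$$
*is arbitrarily close to $K(t)$. For $t=1$, they can be chosen with positive numerator and zero denominator.*

*Proof.* We first show that a rare response has admissible predictions close to any indicator with the same mean. Let $R$ and $S$ be binary with mean $\pi$, and fix $\kappa\in(0,1/3)$. Define
$$\mu=\begin{cases}1-3\kappa&\text{if }S=1,\\ \kappa&\text{if }S=0,\ R=1,\\ m&\text{if }S=R=0,\end{cases}$$
where $m$ is chosen so that $E\mu=\pi$. Then $2\kappa\pi\le m\operatorname{pr}(S=R=0)\le3\kappa\pi$.

As $\pi\to0$, the last case contributes at least $2\kappa\pi|\ell(m)|$ to $E\{(R-\mu)\ell(\mu)\}$, and $|\ell(m)|\to\infty$. The other cases contribute $O(\pi)$ for fixed $\kappa$. So $\mu$ is admissible for small $\pi$. Moreover,
$$E(\mu-S)^2\le10\kappa^2\pi+O(\pi^2).\tag{S.7}$$

Now take disjoint events $F_1,F_2,F_3$, each of probability $\varepsilon$. Let $U=1_{F_1}$ and $S_U=1_{F_2}$, and write $W=U-S_U-t(V-S_V)$. We use two choices of $V$ and $S_V$.

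- If $V=S_V=1_{F_1}$, then $EW^2=2\varepsilon$ and $\operatorname{var}(U-tV)=(1-t)^2\varepsilon(1-\varepsilon)$.
- If $V=1_{F_1\cup F_2}$ and $S_V=1_{F_1\cup F_3}$, then $W$ takes the values $1,-1-t,t$ on $F_1,F_2,F_3$. Hence $EW^2=2(1+t+t^2)\varepsilon$, while $\operatorname{var}(U-tV)=\{(1-t)^2+t^2\}\varepsilon+O(\varepsilon^2)$.

Replace $S_U,S_V$ by the admissible predictions above. By (S.7), letting $\varepsilon\to0$ and then $\kappa\to0$ gives the two branches of $K(t)$. The first choice also proves the claim for $t=1$. ∎

To finish the proof of the theorem, take $U,V$ from Lemma 5 with $t=\tau$. Set $Y(z)=U$ and $D(z)=V$ in both arms, with the same predictions in both. This distribution has no compliers.

Mix it with weight $\delta$ of a distribution $Q$ that contains all eight types and has CATE $\tau$. On the $Q$ component, predict each response by its mean under $Q$. This component contributes zero to both expectations in the definition of admissibility, so all four predictions remain admissible. The mixture has CATE exactly $\tau$, and Lemma 3 applies with four covariates. As $\delta\to0$, both $\rho_{\rm CI}$ and $\rho_{\rm var}$ approach the ratio in Lemma 5. ∎

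### A.4 Proof of Theorem 4

Theorem 3 gives $\rho_{\rm CI}\le K(t)\le6/(1-t)^2$. This implies the upper bound when $\tau_D\le1-t$.

Otherwise $t>1/2$. The means of $Y(1)-D(1)$ and $Y(0)-D(0)$ differ by $g=(1-t)\tau_D\le1/4$. One of them is therefore at distance $x\ge g/2$ from the integers. An integer-valued variable with such a mean has variance at least $x(1-x)\ge g/4$. By (S.3),
$$\operatorname{var}A(z)\ge t^2\operatorname{var}\{Y(z)-D(z)\},$$
so the denominator of $\rho_{\rm CI}$ is at least $p_{\min}g/16$. The numerator is at most 1, since $E\eta^2\le1/4$ for each residual. The upper bound follows from $2\tau_D\ge1-t+\tau_D$.

For the lower bound, give probability $(1-\tau_D)/2$ each to never takers with outcome 0 and always takers with outcome 1. Give probability $t\tau_D$ to helped compliers, and $(1-t)\tau_D$ to compliers with both outcomes 0. Then
$$\operatorname{var}Y(z)\ge3/16,\qquad EA(z)^2\le(1-t)^2+(1-t)\tau_D.$$
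Mix in a vanishing weight of a distribution with all eight types and the same $\tau$ and $\tau_D$. Use (S.2), with $\lambda\to0$ for $Y(z)$ and $\lambda\to1$ for $D(z)$. Then $\operatorname{var}A_{\rm OB}(z)$ approaches $\operatorname{var}Y(z)$, and Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 5

(i) By symmetry of the arms, assume $p_0\ge p_1$. Let $U=Y(1)$, $V=1-Y(0)$ and $t=p_1/p_0$. Under perfect compliance,
$$\rho_{\rm var}=E(\eta_U-t\eta_V)^2/\operatorname{var}(U-tV),$$
and the distribution of $(U,V)$ is unrestricted. Lemma 4 gives the upper bound. For sharpness, mix the construction of Lemma 5 with a vanishing weight of the uniform distribution on $\{0,1\}^2$, on which both predictions are $1/2$, and apply Lemma 3.

(ii) The lower bound $K(\tau)$ was shown in Section A.3. For the other lower bound, take helped and harmed compliers with probabilities $(1+\tau)/2$ and $(1-\tau)/2$. Then $Y(0)=1-Y(1)$, so $\operatorname{var}M=(p_1-p_0)^2\operatorname{var}Y(1)$. Mix in a vanishing weight of a distribution with all eight types and CATE $\tau$. Use (S.2), with $\lambda\to0$ for an outcome whose weight in $M$ is $p_{\max}$, and $\lambda\to1$ for the other three responses. The numerator of $\rho_{\rm var}$ approaches $p_{\max}^2\operatorname{var}Y(1)>0$, and Lemma 3 applies.

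For the upper bound, assume $p_1\ne p_0$ and let $g=\min\{|p_1-p_0|,(1-\tau)p_{\min}\}$. By convexity and Lemma 2, the numerator of $\rho_{\rm var}$ is at most $4T$, where
$$T=p_0\operatorname{var}Y(1)+p_1\operatorname{var}Y(0)+\tau^2\{p_0\operatorname{var}D(1)+p_1\operatorname{var}D(0)\}.$$
Let type $s$ have probability $q_s$ and value $M_s$. Summing over unordered pairs of types,
$$T=\sum q_sq_{s'}\Delta_{ss'},\qquad\operatorname{var}M=\sum q_sq_{s'}(M_s-M_{s'})^2.$$
Here $\Delta_{ss'}\le2$ always, and $\Delta_{ss'}\le\tau^2$ if the two types have the same outcomes. The values of $M$ are as follows.

| Types | Values of $M$ |
|---|---|
| Both outcomes 0 | $0,\ -\tau p_0,\ -\tau$ |
| Helped | $(1-\tau)p_0$ |
| Both outcomes 1 | $1,\ 1-\tau p_0,\ 1-\tau$ |
| Harmed | $p_1-\tau p_0$ |

Two types in the same row differ by at least $\tau p_{\min}\ge\tau g$. Types in different rows among the first three differ by at least $g$, as do the helped and harmed types. All these pairs satisfy $\Delta_{ss'}\le2(M_s-M_{s'})^2/g^2$, so they contribute at most $2\operatorname{var}(M)/g^2$ to $T$.

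Each remaining pair consists of the harmed type and a type $s$ in the first or third row. Since $\tau\ge0$, we have $q_{\rm harmed}\le q_{\rm helped}$. The pair therefore contributes at most
$$2q_{\rm helped}\,q_s\le2q_{\rm helped}\,q_s(M_{\rm helped}-M_s)^2/g^2.$$
These contributions also sum to at most $2\operatorname{var}(M)/g^2$. Hence $\rho_{\rm var}\le16/g^2$. ∎

### A.6 Proof of Theorem 6

Let $t=\min(\tau_M,1/\tau_M)$. In arm $z$, set $(U,V)=(G(z),1-H(z))$ if $\tau_M\le1$, and $(U,V)=(H(z),1-G(z))$ otherwise. Then
$$B(z)=\max(1,\tau_M)(U-tV+t),\qquad B_{\rm OB}(z)=\max(1,\tau_M)(\eta_U-t\eta_V),$$
and Lemma 4 gives the upper bound.

The construction of Lemma 5 uses only the cells $(1,1)$, $(0,1)$ and $(0,0)$. If $\tau_M\le1$, these are realized in both arms by always takers with outcome 1, never takers with outcome 0, and never takers with outcome 1, respectively. If $\tau_M>1$, exchange the first and last of these types.

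As in Section A.3, mix in a vanishing weight of a distribution $Q$ with MCATE $\tau_M$. If $\tau_M\ne1$, let $Q$ contain all eight types. If $\tau_M=1$, let it contain exactly the six types allowed by the sharp null.

The four responses $G(1),G(0),H(1),H(0)$ all agree on units with both outcomes 0. Each $G(z)$ differs from each $H(z')$ on always takers with outcome 1. On compliers with both outcomes 1, we have $G(1)\ne G(0)$ and $H(1)\ne H(0)$. Lemma 3 therefore applies, and both $\rho^M_{\rm CI}$ and $\rho^M_{\rm var}$ approach $K(t)$. When $\tau_M=1$, every population in this construction satisfies the sharp null, and the limit is infinite. ∎
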